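\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\Sat}{Sat}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Conditions for Bounded Connectivity-Preserving Coordination of Uncertain Euler-Lagrange Networks from Position Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies from which initial states a network of fully actuated Euler-Lagrange systems can be coordinated without losing a link of its undirected graph, when the actuators are bounded but dominate gravity. It gives a condition that is checked link by link, from the positions, kinetic energies and actuation reserves of the two ends. Under this condition, a saturated controller that measures only positions and knows only bounds on the dynamics preserves all links and coordinates the network exponentially, despite bounded time-varying delays. Neither the condition nor the gains depend on the size of the network. In two or more dimensions, and apart from its equality case, the condition is the weakest one on the initial data that is valid for all models. For analytic, linearly parameterized dynamics and delay-free links that relay messages, the paper further proves that a distributed adaptive output feedback controller exists for every compact set of initial states and parameters at which a fully informed centralized controller succeeds. For identical point masses on a line, the feasible states are found in closed form on every connected graph.
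\end{abstract}

\section{Introduction}

Coordination drives the agents of a multi-agent system (MAS) to a common configuration through exchanges between neighbours. When the exchanges have limited range, the controller must also keep neighbours close. Bounded actuation makes this impossible from some initial states, because moving agents need room to stop.

For first-order MAS-s, connectivity has been maintained with bounded controls in~\cite{Ajorlou} and under bounded additional inputs in~\cite{Boskos}. For second-order MAS-s, barrier Lyapunov functions have provided robust consensus in~\cite{Restrepo}, and admissible sets have accounted for bounded accelerations in~\cite{Savla}. Without range constraints, consensus of uncertain agents with bounded inputs has been obtained from local velocity feedback in~\cite{WangZuo}. For a single uncertain robot, position feedback has achieved regulation with bounded inputs in~\cite{Zavala}, and prescribed transients without input limits in~\cite{Paul}.

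For Euler-Lagrange MAS-s with bounded actuation, Yang, Constantinescu and Shi~\cite{Source} have given two sets of sufficient conditions. Their Theorem~1 needs no velocities but compensates gravity exactly. Their Theorem~2 tolerates uncertain parameters but measures velocities. The combined case is left open there. Both theorems compare the energy of the whole network with the energy that one link can store, so they become more restrictive as the network grows. The closest other work couples the agents through virtual proxies~\cite{Proxy,ProxyJournal}. In~\cite{Proxy}, this handles delays, uncertainty and missing velocity measurements for networks that start from rest.

This paper treats moving networks that are uncertain and also lack velocity sensing. For undirected graphs and actuators that dominate gravity, the paper:
\begin{enumerate}
\item[1)] replaces the network-wide energy budget by one condition per link, under which a controller tuned from model bounds achieves exponential coordination despite bounded delays (Theorem~\ref{th1}). For agents with equal energies and reserves, the admissible energy exceeds that of~\cite[Theorem~1]{Source} by a factor of at least the number of links;
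\item[2)] proves that, in dimension at least two and up to equality, no weaker condition on the initial data is valid for all models (Theorem~\ref{th2});
\item[3)] proves that, for a given analytic and linearly parameterized model family and delay-free message relaying, distributed position feedback can recover any compact part of the centralized feasible set (Theorem~\ref{th3}).
\end{enumerate}
Lastly, the paper extends the two-agent example of~\cite{Source} to a necessary and sufficient condition for any connected graph of identical point masses on a line (Theorem~\ref{th4}).

\section{Problem Statement}

Consider $N\ge2$ agents with positions $x_i\in\R^n$ and dynamics
\begin{equation}\label{dyn}
M_i(x_i)\ddot x_i+C_i(x_i,\dot x_i)\dot x_i+g_i(x_i)=f_i .
\end{equation}
Superscripts index components. An input is \emph{admissible} if it is measurable and $|f_i^k|\le\bar f_i^k$, and $\Sat_i$ is the componentwise saturation at these levels. The coefficients are continuously differentiable and have the following properties on all of $\R^n$:
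\begin{enumerate}[label=P.\arabic*]
\item $M_i$ is symmetric and $\lambda_1I\preceq M_i\preceq\lambda_2I$, with $\lambda_1>0$.
\item $\dot M_i-2C_i$ is skew-symmetric.
\item $\|C_i(x,v)\|\le c\|v\|$.
\item $\|\partial g_i/\partial x\|\le\ell$.
\end{enumerate}
These properties are standard for revolute robots in joint space~\cite{Kelly}. They carry over to task space at a uniform distance from kinematic singularities. As in~\cite{Source}, singularity avoidance is not addressed. Property P.4 is not listed in~\cite{Source} and serves here to reject unknown gravity.

The graph $\mathcal G$ has link set $\mathcal E$, neighbour sets $\mathcal N_i$ and degrees $n_i=|\mathcal N_i|$. Let $x_{ij}=x_i-x_j$ and $d_{ij}=\|x_{ij}\|$. The assumptions are:
\begin{enumerate}[label=A.\arabic*]
\item $|g_i^k|\le\gamma_i^k<\bar f_i^k$. The \emph{reserves} are $h_i^k=\bar f_i^k-\gamma_i^k$ and $h_i=\min_kh_i^k$. The constants $\underline h>0$ and $F$ satisfy $\underline h\le h_i^k$ and $\bar f_i^k\le F$ for all $i,k$.
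\item $\mathcal G$ is undirected and connected, and no links are added.
\item A link operates while $d_{ij}<r$, and all links operate at $t=0$.
\end{enumerate}
By P.2 and A.1, every admissible input gives
\begin{equation}\label{power}
\frac{d}{dt}\Big(\tfrac12\dot x_i\T M_i\dot x_i\Big)=\dot x_i\T(f_i-g_i)\le2\sqrt nF\|\dot x_i\| .
\end{equation}
Hence velocities and accelerations are bounded on bounded time intervals, uniformly in the input.

\begin{problem}\label{prob}
Find admissible inputs such that: 1) $d_{ij}(t)<r$ for all $t\ge0$ and $(i,j)\in\mathcal E$; 2) $x_{ij}\to0$ and $\dot x_i\to0$ for all $i,j$.
\end{problem}

\section{Main Result}

Let $E_i=\frac12\dot x_i(0)\T M_i(x_i(0))\dot x_i(0)$ be the initial kinetic energy of agent $i$. Define a norm, a \emph{braking set} and a worst-case link length by
\begin{equation}\label{D}
|v|_i=\sum_{k=1}^nh_i^k|v^k|,\qquad
\mathcal B_i=\{v:|v|_i\le E_i\},\qquad
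D_{ij}=\max_{v\in\mathcal B_i,\,v'\in\mathcal B_j}\|x_{ij}(0)+v-v'\| .
\end{equation}
The maximum is attained at vertices, and those of $\mathcal B_i$ are $\pm(E_i/h_i^k)e_k$, with $e_k$ the standard basis vectors. The \emph{link condition} is that, for some $\epsilon>0$,
\begin{equation}\label{cond}
D_{ij}\le r-\epsilon\qquad\forall(i,j)\in\mathcal E .
\end{equation}
By the triangle inequality, it holds whenever
\begin{equation}\label{simple}
\frac{E_i}{h_i}+\frac{E_j}{h_j}<r-d_{ij}(0)\qquad\forall(i,j)\in\mathcal E .
\end{equation}
The symmetry of $\mathcal B_i$ gives $D_{ij}\ge E_i/h_i$, so \eqref{cond} implies $E_i\le rF$.

\subsection{Output Feedback Control}\label{sec:of}

Assume \eqref{cond}. Agent $i$ measures its own position and
\[
\delta_{ij}(t)=x_j(t-T_{ij}(t))-x_i(t),\qquad j\in\mathcal N_i ,
\]
where the unknown delays $T_{ij}(t)\in[0,\bar T]$ are measurable and $x_j(t)=x_j(0)$ for $t<0$. Its controller is
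\begin{equation}\label{ctrl}
\begin{aligned}
f_i&=\Sat_i\big(z_i-\kappa[\dot{\hat x}_i+\mu(x_i-p_i)]\big),\\
\dot z_i&=\mu(f_i-z_i),\qquad \dot{\hat x}_i=\zeta(x_i-\hat x_i),\qquad \dot p_i=\frac{\mu^2}{n_i}u_i,\\
u_i^k&=\min\Big\{\mu,\sum_{j\in\mathcal N_i}[\delta_{ij}^k]_+\Big\}-\min\Big\{\mu,\sum_{j\in\mathcal N_i}[-\delta_{ij}^k]_+\Big\},
\end{aligned}
\end{equation}
where: $[y]_+=\max\{y,0\}$; $p_i(0)=\hat x_i(0)=x_i(0)$ and $z_i(0)=0$; and, in fixed units, the gains obey
\begin{equation}\label{gains}
0<\mu<1,\qquad\kappa\ge\mu^{-2},\qquad\zeta\ge\kappa^2/\mu .
\end{equation}
By construction, $f_i$ is admissible, $|z_i^k|\le\bar f_i^k$ and $|\dot p_i^k|\le\mu^3$.

The proxy $p_i$ is an idea from~\cite{Proxy}, although here it is not transmitted. The local loop is a saturated PID law with a fast velocity filter, in the spirit of~\cite{Seshagiri,Zavala}, and its analysis uses a sliding variable as in~\cite{Slotine}. The rule for $u_i^k$ saturates the pulls from the two sides separately, so no number of neighbours on one side can outweigh one distant neighbour on the other. It is related to gathering rules in which surrounded agents stay still~\cite{Gordon}.

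In this subsection, $K$ denotes a positive constant that may change from line to line and depends only on
\[
\Pi=(n,r,\bar T,\lambda_1,\lambda_2,c,\ell,\underline h,F).
\]
``Small $\mu$'' means below a threshold that depends only on $\Pi$. The closed loop is analyzed with all links active. The bound $d_{ij}<r$ obtained below shows that this is the actual closed loop.

\emph{Step 1: error dynamics.} Drop the index $i$, write $|\cdot|$ for the norm $|\cdot|_i$ of a vector, and set
\[
\tilde x=x-p,\quad a=\mu\tilde x,\quad b=\frac{z-g}{\kappa},\quad s=\dot x+a-b,\quad w=\kappa(\dot{\hat x}-\dot x).
\]
Then $f=\Sat(g-\kappa s-w)$. Let $\varphi=\Sat(g-\kappa s)-g$. Since saturation is $1$-Lipschitz, A.1 gives
\begin{equation}\label{sector}
\|f-g-\varphi\|\le\|w\|,\qquad\|\varphi\|\le\kappa\|s\|,\qquad
s\T\varphi\le-\sum_k|s^k|\min\{h^k,\kappa|s^k|\}.
\end{equation}
Differentiation yields
\begin{equation}\label{err}
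\dot a=\mu(-a+s+b-\dot p),\qquad
\dot b=-\mu b+\frac{\mu(f-g)-\dot g}{\kappa},\qquad
\dot w=-\zeta w-\kappa\ddot x ,
\end{equation}
and $M\dot s+Cs=\varphi+\nu$, where
\begin{equation}\label{nu}
\nu=(f-g-\varphi)+M(\dot a-\dot b)+C(a-b).
\end{equation}
By P.2, the function $W=\frac12s\T Ms$ satisfies $\dot W=s\T(\varphi+\nu)$.

\emph{Step 2: braking.} At all times $\|b\|\le K\mu^2$, so $W(0)\le E+K\mu^2$. For small $\mu$, consider the largest interval starting at $0$ on which $W+|\tilde x|\le rF+1$. There, $\|s\|$, $\|\tilde x\|$ and $\|\dot x\|$ are at most $K$. So is $\|\ddot x\|$, because the input is bounded. From \eqref{err}, P.4, $w(0)=-\kappa\dot x(0)$ and $\kappa/\zeta\le\mu^3$,
\[
\|a\|+\|\dot a\|+\|\dot b\|\le K\mu,\qquad\|w\|\le K\kappa e^{-\zeta t}+K\mu^3 .
\]
Hence $\|\nu\|\le K\mu+K\kappa e^{-\zeta t}$. For $y\ge0$, $y\min\{h,\kappa y\}\ge hy-h^2/\kappa$. Together with \eqref{sector} and $W\le K|s|$, this gives a constant $K_1$, depending only on $\Pi$, such that
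\[
\dot W+\mu W\le-(1-K_1\mu)|s|+K\mu^2+K\kappa e^{-\zeta t}.
\]
From $\dot{\tilde x}=-\mu\tilde x+s+b-\dot p$, almost everywhere
\[
\frac{d}{dt}|\tilde x|+\mu|\tilde x|\le|s|+K\mu^2 .
\]
For $K_1\mu<1$, the function $H=W+(1-K_1\mu)|\tilde x|$ therefore obeys $\dot H+\mu H\le K\mu^2+K\kappa e^{-\zeta t}$. Integrating, and using $K_1\mu|\tilde x|\le K\mu$, leads to
\begin{equation}\label{brake}
W(t)+|\tilde x(t)|\le Ee^{-\mu t}+K\mu .
\end{equation}
For small $\mu$ the right side is below $rF+\frac12$, so the interval cannot end while the solution exists. All closed-loop states are bounded on bounded intervals. Thus the solution exists for all $t\ge0$, and \eqref{brake} and the bounds of this step hold throughout.

\emph{Step 3: connectivity.} Let $t_1=\mu^{-1}\ln(1/\mu)+\bar T$. For $t\le t_1$,
\[
\|p_i(t)-x_i(0)\|\le\sqrt n\,\mu^3t_1\le K\mu ,
\]
and \eqref{brake} places $\tilde x_i$ within $K\mu$ of $\mathcal B_i$. Hence $d_{ij}(t)\le D_{ij}+K\mu$ on $[0,t_1]$.

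For $t\ge t_1-\bar T$, \eqref{brake} gives $\|\tilde x_i\|\le K\mu$. Define
\[
\Delta_{ij}=\delta_{ij}-(p_j-p_i)=\tilde x_j(t-T_{ij})-\tilde x_i(t)+p_j(t-T_{ij})-p_j(t).
\]
Then $\|\Delta_{ij}\|\le K_2\mu$ for $t\ge t_1$, with $K_2$ depending only on $\Pi$. Suppose that $p_j^k-p_i^k\ge(K_2+1)\mu$ on a link at such a time. Then $\delta_{ij}^k\ge\mu$ and $\delta_{ji}^k\le-\mu$. The first minimum in $u_i^k$ and the second minimum in $u_j^k$ both equal $\mu$, so $u_i^k\ge0\ge u_j^k$ and the gap does not increase. Exchanging $i$ and $j$ as well,
\[
|p_i^k(t)-p_j^k(t)|\le\max\{|p_i^k(t_1)-p_j^k(t_1)|,(K_2+1)\mu\},\qquad t\ge t_1 .
\]
It follows that $d_{ij}(t)\le d_{ij}(0)+K\mu$ for $t\ge t_1$. As $d_{ij}(0)\le D_{ij}$, there is $K^*$, depending only on $\Pi$, such that
\begin{equation}\label{peak}
d_{ij}(t)\le D_{ij}+K^*\mu\qquad\forall t\ge0,\ (i,j)\in\mathcal E .
\end{equation}
All links are preserved if $K^*\mu<\epsilon$.

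\emph{Step 4: dissipation in each agent.} Drop the index again and let $S=\|s\|^2+\|a\|^2+\|b\|^2+\|w\|^2$. Then $\|\dot x\|^2\le3S$, and $\|f-g\|\le\kappa\|s\|+\|w\|$ by \eqref{sector}. Equations \eqref{dyn}, \eqref{gains}, \eqref{err}, \eqref{nu} and the bounds of Step~2 give
\[
\|\dot b/\mu+b\|\le\|s\|+K\mu\sqrt S,\qquad
\frac{\kappa}{\zeta}\|\ddot x\|\le K\mu\sqrt S,\qquad
\|\nu\|\le\|w\|+K\mu(\sqrt S+\|\dot p\|).
\]
Because $\|s\|\le K$ and $\kappa\ge1$, \eqref{sector} also gives $s\T\varphi\le-c_0\|s\|^2$, with $c_0>0$ depending only on $\Pi$. Four applications of $2y\T(y'-y)\le\|y'\|^2-\|y\|^2$ yield
\begin{align*}
\tfrac{d}{dt}\|a\|^2/\mu&\le-\|a\|^2+3(\|s\|^2+\|b\|^2+\|\dot p\|^2),\\
\tfrac{d}{dt}\|b\|^2/\mu&\le-\|b\|^2+2\|s\|^2+K\mu^2S,\\
2\dot W/c_0&\le-\|s\|^2+2\|w\|^2/c_0^2+K\mu^2(S+\|\dot p\|^2),\\
\tfrac{d}{dt}\|w\|^2/\zeta&\le-\|w\|^2+K\mu^2S .
\end{align*}
Add them with weights $1$, $4$, $12$ and $1+24/c_0^2$. For small $\mu$, the function
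\[
U=\frac{\|a\|^2+4\|b\|^2}{\mu}+\frac{24W}{c_0}+\Big(1+\frac{24}{c_0^2}\Big)\frac{\|w\|^2}{\zeta}
\]
then satisfies
\begin{equation}\label{diss}
\dot U\le-S+3\|\dot p\|^2+K\mu^2(S+\|\dot p\|^2)\le-\tfrac12S+4\|\dot p\|^2 .
\end{equation}
For fixed gains, $U$ lies between two positive multiples of $S$.

\emph{Step 5: coordination.} The two sums in $u_i^k$ differ by $\sum_j\delta_{ij}^k$, and $\min\{\mu,\cdot\}$ is nondecreasing and $1$-Lipschitz. Thus $u_i\T\sum_j\delta_{ij}\ge\|u_i\|^2$. For $\Psi=\frac14\sum_i\sum_{j\in\mathcal N_i}\|p_i-p_j\|^2$, Young's inequality gives
\begin{equation}\label{Psi}
\dot\Psi=\sum_i\sum_{j\in\mathcal N_i}\dot p_i\T(\Delta_{ij}-\delta_{ij})
\le-\sum_i\frac{n_i\|\dot p_i\|^2}{2\mu^2}+\frac{\mu^2}{2}\sum_i\sum_{j\in\mathcal N_i}\|\Delta_{ij}\|^2 .
\end{equation}
For $t\ge\bar T$, let $I_i=\int_{t-\bar T}^tS_i\,d\tau$. Writing $\Delta_{ij}=\tilde x_j-\tilde x_i-\int_{t-T_{ij}}^t\dot x_j\,d\tau$ and using the Cauchy--Schwarz inequality,
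\begin{equation}\label{Delta}
\sum_i\sum_{j\in\mathcal N_i}\|\Delta_{ij}\|^2\le\sum_in_i\Big(\frac{6S_i}{\mu^2}+9\bar TI_i\Big).
\end{equation}
Consider the functional
\[
V=\Psi+\sum_in_i\Big[8U_i+\mu\int_{t-\bar T}^t(\tau-t+\bar T)S_i(\tau)\,d\tau\Big].
\]
If $\mu\le1/9$ and $\mu\bar T\le1/9$, then \eqref{diss}--\eqref{Delta} imply
\begin{equation}\label{Vdot}
\begin{aligned}
\dot V&\le-\sum_in_i\Big[\Big(\frac1{2\mu^2}-32\Big)\|\dot p_i\|^2+(1-\mu\bar T)S_i+\mu\Big(1-\frac92\mu\bar T\Big)I_i\Big]\\
&\le-\sum_in_i\Big[\|\dot p_i\|^2+\frac12S_i+\frac\mu2I_i\Big].
\end{aligned}
\end{equation}

It remains to bound $\Psi$ by this dissipation. Let $u^\circ(p)$ be the stacked vector obtained from the $u_i$ by replacing $\delta_{ij}$ with $p_j-p_i$. If $u^\circ(p)=0$, an agent with the largest $k$-th coordinate has first sum zero, hence second sum zero, so its neighbours share that coordinate. By A.2, $u^\circ$ vanishes only where $\Psi=0$. Near that set, $u^\circ=-\nabla\Psi$, so $\|u^\circ\|^2\ge2\lambda_{\mathcal G}\Psi$, where $\lambda_{\mathcal G}>0$ is the algebraic connectivity. The set $\{\Psi\le V(\bar T)\}$ is compact modulo common translations, which change neither $\Psi$ nor $u^\circ$. On this set, therefore, $\Psi\le K'\|u^\circ\|^2$, where primed constants may depend on the network, its initial state and the gains.

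Finally, $\|u_i-u_i^\circ\|\le\sum_j\|\Delta_{ij}\|$ and \eqref{Delta} give $V\le K''\sum_i(\|\dot p_i\|^2+S_i+I_i)$. By \eqref{Vdot}, $V$ decays exponentially, and so do $p_i-p_j$, $\tilde x_i$ and $\dot x_i$. The velocities are integrable, so the positions have a common limit.

Steps 1--5 establish the first result.

\begin{theorem}\label{th1}
Let the network \eqref{dyn} satisfy P.1--P.4 and A.1--A.3, with delays at most $\bar T$. There are $\mu^*,K^*>0$, depending only on $\Pi$ and not on $N$ or $\mathcal G$, with the following property. If the link condition \eqref{cond} holds and the gains satisfy \eqref{gains}, $\mu\le\mu^*$ and $K^*\mu<\epsilon$, then the controller \eqref{ctrl} solves Problem~\ref{prob}. Every link obeys \eqref{peak}, and the agents converge exponentially to rest at a common point, at a rate that may depend on the network and its initial state.
\end{theorem}

\noindent\textbf{Remark.} Theorem~\ref{th1} covers every initial state admitted by~\cite[Theorem~1]{Source}. That result uses gains $\rho_l$ and a potential $\psi\ge0$ whose derivative with respect to the squared distance is below $\sigma$. Its condition (4) implies $2n_l\rho_l\sigma r\le h_l$. Its condition (8) implies, for each link,
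\[
\sum_lE_l/\rho_l<\psi(r)-\psi(d_{ij}(0))\le2\sigma r(r-d_{ij}(0)).
\]
Whatever the potential and the gains, the two conditions thus require
\begin{equation}\label{old}
\sum_{l=1}^Nn_l\frac{E_l}{h_l}<r-d_{ij}(0).
\end{equation}
Condition \eqref{simple} keeps two terms of this sum and drops their degree factors. If all $E_l/h_l$ are equal, the left side of \eqref{old} is that of \eqref{simple} times the number of links. The tuning needs the bounds $\Pi$ in place of exact gravity. If gravity is known, setting $z_i=g_i$ makes $b\equiv0$, and P.4 is not used. The gains \eqref{gains} are conservative and are not selected for speed.

\subsection{Sharpness of the Link Condition}

Let $n\ge2$. Fix the \emph{initial data}: the graph, the positions $x_i(0)$, the velocities $\dot x_i(0)$, the inertia matrices $M_i^0=M_i(x_i(0))$, and the bounds $\bar f_i$ and $\gamma_i$. These determine $D_{ij}$. For a given link, \eqref{D} provides a unit vector $q$ with
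\begin{equation}\label{support}
D_{ij}=q\T x_{ij}(0)+\max_{v\in\mathcal B_i}q\T v+\max_{v\in\mathcal B_j}(-q)\T v .
\end{equation}
For one agent, any unit vector $q$ and any $\eta>0$, the construction below gives a smooth model with the prescribed data such that every admissible input yields
\begin{equation}\label{forced}
q\T(x(1)-x(0))\ge\max_{v\in\mathcal B}q\T v-\eta .
\end{equation}
Translate the origin to $x(0)$.

\emph{Agent at rest.} Take $g=0$ and $M(x)=m(x)M^0$, with $C$ given by the Christoffel symbols. Here $m\ge1$ is smooth, $m(0)=1$, and $m=\Lambda$ for $\|x\|\ge\eta/2$. Since $M\succeq M^0$, \eqref{power} bounds the kinetic energy on $[0,1]$ independently of $\Lambda$. The speed outside the ball of radius $\eta/2$ is then $O(\Lambda^{-1/2})$. For large $\Lambda$, $\|x(1)\|\le\eta$, which gives \eqref{forced}.

\emph{Moving agent.} Choose $k$ maximizing $|q^k|/h^k$, and reflect that axis if needed so that $q^k>0$. The maximum in \eqref{forced} is $q^kE/h^k$. Set $v_0=2E/h^k$ and $g=-\gamma^ke_k$. Let $\bar M$ be diagonal, with $k$-th entry $h^k/v_0$ and all other entries $\Lambda$.

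The vectors $(M^0)^{1/2}\dot x(0)$ and $\bar M^{1/2}v_0e_k$ both have length $\sqrt{2E}$. Since $n\ge2$, a rotation $R$ maps the first to the second. The matrix $A=\bar M^{-1/2}R(M^0)^{1/2}$ satisfies
\[
\det A>0,\qquad A\T\bar MA=M^0,\qquad A\dot x(0)=v_0e_k .
\]
By polar decomposition, $A=e^Xe^Y$ for real matrices $X,Y$. Multiply the vector fields $Xx$ and $Yx$ by a smooth cutoff that equals one near $0$ and is supported in the unit ball. Composing their time-one flows gives a diffeomorphism $\chi$ with $\chi(0)=0$ and Jacobian $A$ at $0$, which is the identity outside that ball.

For $\beta>0$, let $\xi=\beta\chi(x/\beta)$ and $G=\partial\xi/\partial x$, and define
\[
M=G\T\bar MG,\qquad C=G\T\bar M\dot G .
\]
This Euler-Lagrange model has the prescribed data and satisfies A.1. It satisfies P.1--P.4 for some constants, because $G=I$ outside a ball. In the coordinates $\xi$ it reads
\[
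\bar M\ddot\xi=G^{-\mathsf T}(f-g),\qquad\xi(0)=0,\qquad\dot\xi(0)=v_0e_k .
\]
For fixed $\Lambda$, the acceleration $\ddot\xi$ is bounded independently of $\beta$ and of the input. At $t_0=4\beta/v_0$, therefore, $\xi=4\beta e_k+O(\beta^2)$ and $\dot\xi=v_0e_k+O(\beta)$. While $\xi^k>\beta$, one has $\xi=x$, $G=I$ and $\ddot\xi^k\ge-v_0$. For small $\beta$ and $0\le\tau\le1$, this gives
\[
\xi^k(t_0+\tau)\ge2\beta+(v_0-O(\beta))\tau-\tfrac12v_0\tau^2\ge2\beta ,
\]
so the agent cannot return to the ball before time $1$. Consequently $x^k(1)\ge E/h^k-O(\beta)$, and $|x^l(1)|\le F/(2\Lambda)+O(\beta)$ for $l\ne k$. Taking $\Lambda$ large and then $\beta$ small proves \eqref{forced}.

Apply \eqref{forced} to agent $i$ with $q$ and to agent $j$ with $-q$. Give the other agents constant inertia and no gravity. Then \eqref{support} yields $d_{ij}(1)\ge D_{ij}-2\eta$, which proves the following converse.

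\begin{theorem}\label{th2}
Let $n\ge2$, and let the initial data give $D_{ij}>r$ on some link. There is a smooth network \eqref{dyn} with these data, satisfying A.1 and, for some constants, P.1--P.4, in which every admissible input breaks that link by time $1$.
\end{theorem}

\noindent\textbf{Remark.} Thus, for $n\ge2$, Problem~\ref{prob} is solvable for all models with given initial data if $\max D_{ij}<r$, and only if $\max D_{ij}\le r$. A particular model may allow more. The conditions of~\cite[Theorem~2]{Source}, for instance, involve global inertia and Coriolis bounds, and are not claimed to imply \eqref{cond}. The next subsection addresses a given model family.

\subsection{Adaptive Output Feedback Control}

Suppose that the uncertainty is parametric:
\begin{enumerate}[label=P.5]
\item $M_i(x)\alpha+C_i(x,v)v+g_i(x)=\Phi_i(x,v,\alpha)\theta_i$, with $\theta_i$ unknown in a compact set $\Theta_i$. All these models satisfy P.1--P.4 and A.1 with constants independent of $\theta_i$. The regressor $\Phi_i$ is continuously differentiable, and is real-analytic on $\mathcal X_i\times\R^{2n}$ for a connected open set $\mathcal X_i\subseteq\R^n$.
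\end{enumerate}
For revolute robots in joint space, $\mathcal X_i=\R^n$. Call $\omega=(x_i(0),\dot x_i(0),\theta_i)_{i=1}^N$ a \emph{scenario}. Let $\mathcal F$ be the set of scenarios for which some admissible input solves Problem~\ref{prob} with $x_i(t)\in\mathcal X_i$ for all $i$ and $t$. That input may be computed centrally with full knowledge of $\omega$.

Fix a compact set $\mathcal K\subset\mathcal F$. The controller may be designed from $\mathcal K$, the graph and the model family, but not from the true scenario. The agents share the initial time, and the links relay messages without delay. The controller probes the dynamics briefly, selects one of finitely many plans, and then switches to \eqref{ctrl}.

\emph{Step 1: a probing input.} The following is an explicit instance, for \eqref{dyn}, of the universal inputs of~\cite{Sussmann}. Let $P_1,P_2,\dots$ list all polynomial curves in $\R^n$ with rational coefficients and $P_m(0)=0$, each infinitely often. The probe is
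\begin{equation}\label{probe}
f_i(t)=\Sat_i\big(P_m(t-2^{-m})\big),\qquad2^{-m}\le t<2^{-m+1}.
\end{equation}
Drop the index $i$. Suppose that, under the probe, $\theta$ and $\theta'$ produce the same trajectory $x$ on some interval $[0,\tau]$, with $x(0)\in\mathcal X$. Then $\Gamma=\Phi\,(\theta-\theta')$ vanishes on $\mathcal X\times\R^{2n}$, as shown next.

Take any polynomial curve $y$ with $y(0)=x(0)$ and $\dot y(0)=\dot x(0)$, and with $\ddot y(0)$ chosen so that $f_y=\Phi(y,\dot y,\ddot y)\theta$ vanishes at $t=0$. Fix an order $k$. Along some sequence $m\to\infty$, the derivatives of $P_m$ at $0$ up to order $k$ converge to those of $f_y$. The probe is unsaturated just after $2^{-m}$, and the state at $2^{-m}$ tends to the initial state. By repeated differentiation of \eqref{dyn}, the right derivatives of $x$ at $2^{-m}$ up to order $k+2$ converge to those of $y$ at $0$. Since $\Gamma(x,\dot x,\ddot x)=0$ along the trajectory, $\Gamma(y,\dot y,\ddot y)$ vanishes at $0$ with its first $k$ derivatives.

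As $k$ is arbitrary, analyticity gives $\Gamma(y,\dot y,\ddot y)=0$ on any interval $[0,t^*]$ on which $y$ stays in $\mathcal X$. Fix such a curve and $t^*>0$. Adding to $y$ the product of $t^3$ and a small quadratic polynomial retains all these properties, and moves $(y,\dot y,\ddot y)(t^*)$ over an open set. Thus $\Gamma$ vanishes on an open set, and hence on the connected set $\mathcal X\times\R^{2n}$.

\emph{Step 2: finitely many plans.} For each $\omega\in\mathcal K$, take an input that witnesses $\omega\in\mathcal F$. Truncate it at a time when all $D_{ij}$, evaluated at the current state, are below $r/2$. Call the result a plan. Consider the scenarios for which this plan keeps $x_i\in\mathcal X_i$ and $d_{ij}<r$, and ends with all $D_{ij}<r/2$. By continuous dependence on initial states and parameters, they form an open neighbourhood of $\omega$ in the space of scenarios. Finitely many such sets $\mathcal O_1,\dots,\mathcal O_L$ cover $\mathcal K$.

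Let $\omega(t)$ consist of the state reached under the probe and the unchanged parameters. By \eqref{power} and compactness, there is $\tau\in(0,1/2)$ such that $\omega(t)\in\bigcup_l\mathcal O_l$ for all $\omega\in\mathcal K$ and $t\le2\tau$. In particular, the probe preserves the links and keeps $x_i\in\mathcal X_i$ until $2\tau$. The sets
\[
\mathcal K_l=\{\omega\in\mathcal K:\omega(2\tau)\in\mathcal O_l\}
\]
form a relatively open cover of $\mathcal K$. Two scenarios in $\mathcal K$ with equal positions on $[0,\tau]$ have the same initial state and, by Step~1, the same dynamics on the sets $\mathcal X_i$. They therefore belong to exactly the same sets $\mathcal K_l$.

\emph{Step 3: finitely many samples.} Call two scenarios $m$-close if, under the probe, the positions of each agent differ by at most $2/m$ at the times $k\tau/m$, $k=0,\dots,m$. There is $m$ such that, for every $\omega\in\mathcal K$, one set $\mathcal K_l$ contains all scenarios of $\mathcal K$ that are $m$-close to $\omega$.

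Otherwise, choose a violating $\omega_m$ for each $m$. Along a subsequence, $\omega_m\to\omega$, and $\omega\in\mathcal K_l$ for some $l$. Choose $\omega_m'\in\mathcal K\setminus\mathcal K_l$ that is $m$-close to $\omega_m$. Along a further subsequence, $\omega_m'\to\omega'\in\mathcal K\setminus\mathcal K_l$. The trajectories converge uniformly and the sampling times become dense, so $\omega$ and $\omega'$ have equal positions on $[0,\tau]$. This contradicts Step~2.

\emph{Step 4: the controller.} Each agent applies \eqref{probe} on $[0,2\tau]$. It rounds its $m+1$ position samples to a finite grid, with error at most $1/m$. During $[\tau,2\tau]$, $N-1$ rounds of forwarding between neighbours deliver all rounded samples to all agents.

The scenarios of $\mathcal K$ consistent with these samples include the true one and are $m$-close to it. By Step~3, some $\mathcal K_l$ contains them all, and every agent selects the smallest such $l$. From time $2\tau$, the agents execute plan $l$. The links are preserved, and at the end \eqref{cond} holds with $\epsilon=r/2$. The agents then initialize and run \eqref{ctrl}, to which Theorem~\ref{th1} applies.

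This construction proves the third result.

\begin{theorem}\label{th3}
Assume P.1--P.5 and A.1--A.3, a common initial time, and links that relay messages without delay. For every compact $\mathcal K\subset\mathcal F$, one distributed controller, designed from $\mathcal K$, the graph and the model family, solves Problem~\ref{prob} for all scenarios in $\mathcal K$. Each agent uses only its own position, its neighbours' positions and finitely many relayed bits. If all $\mathcal X_i=\R^n$, such a controller exists for a compact set $\mathcal K$ if and only if $\mathcal K\subset\mathcal F$.
\end{theorem}

\noindent\textbf{Remark.} Necessity follows from the definition of $\mathcal F$. That set contains every scenario in which any controller succeeds within the sets $\mathcal X_i$, including the adaptive controller of~\cite{Source}. Unlike Theorem~\ref{th1}, Theorem~\ref{th3} is purely an existence result. Its design depends on the whole network, and no bound is given on the number of plans or on the sensor resolution.

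\section{Examples}

This section computes $\mathcal F$ for point masses $\ddot x_i=f_i$ on a line, with $|f_i|\le F$ and a connected graph. Let $v_i=\dot x_i(0)$, and let $\dist(i,j)$ be the number of links on a shortest path from $i$ to $j$. The condition to be proved necessary and sufficient is
\begin{equation}\label{line}
x_{ij}(0)+\frac{[v_i-v_j]_+^2}{4F}<r\dist(i,j)\qquad\text{for all ordered pairs }i\ne j .
\end{equation}

\subsection{Connectivity Broken}

Every admissible input gives $x_{ij}(t)\ge x_{ij}(0)+(v_i-v_j)t-Ft^2$. At $t=[v_i-v_j]_+/(2F)$, this bound equals the left side of \eqref{line}. If \eqref{line} fails for the pair $(i,j)$, some link on a shortest path between them then has length at least $r$.

\subsection{Connectivity Preserved}

Assume \eqref{line}, and choose $r'\in(0,r)$ for which it remains true with $r'$ in place of $r$. For $t\ge0$, set
\[
y_i(t)=\max_{1\le j\le N}\big[x_j(0)+v_jt-r'\dist(i,j)\big]-Ft^2 ,
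\]
and let $\hat y_i$ be the least concave majorant of $y_i$ on $[0,\infty)$. The term $j=i$ and condition \eqref{line} give
\begin{equation}\label{sandwich}
x_i(0)+v_it-Ft^2\le y_i(t)\le\hat y_i(t)\le x_i(0)+v_it .
\end{equation}

The function $\hat y_i+Ft^2$ is convex. This is a known type of regularity of envelopes~\cite{Kirchheim}, and can be checked directly. Where $\hat y_i=y_i$, it inherits a supporting line from the convex function $y_i+Ft^2$. Elsewhere, $\hat y_i$ is locally affine. A continuous function with a local supporting line from below at every interior point is convex. Since $\hat y_i$ is also concave, its derivative is Lipschitz and its second derivative lies in $[-2F,0]$ almost everywhere.

Hence $x_i(t)=\hat y_i(t)+Ft^2/2$ is an admissible trajectory, and \eqref{sandwich} shows that it has the prescribed initial state. On each link, $|y_i-y_j|\le r'$. Taking concave majorants preserves order and commutes with adding constants, so $|x_{ij}|\le r'$.

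For large $t$, each $y_i$ equals a constant plus $t\max_jv_j-Ft^2$. Its tangents at sufficiently large times majorize it on $[0,\infty)$, so $\hat y_i=y_i$ at those times. All agents then have the same velocity, and a common braking input stops them without changing any distance. From rest, Theorem~\ref{th1} completes the coordination.

The two subsections together give:

\begin{theorem}\label{th4}
For unit point masses on a line with a common input bound $F$ and a connected undirected graph, Problem~\ref{prob} is solvable if and only if \eqref{line} holds.
\end{theorem}

\noindent\textbf{Remark.} Consider a chain with $x_i(0)=id$, $0<d<r$, and $v_i=(-1)^iv$, $v>0$. Condition \eqref{simple} reads $v^2<F(r-d)$, and \eqref{line} for the first link shows that this is necessary. Theorem~\ref{th1} is thus exact for this chain for every $N$, whereas \eqref{old} requires $(N-1)v^2<F(r-d)$. Next, consider a chain with $x_i(0)=0$ and $v_i=iv$. Each link alone can be kept if $v^2<4Fr$, but all can be kept if and only if $(N-1)v^2<4Fr$. The two-agent test on relative velocities therefore cannot be applied link by link, while the energy test \eqref{cond} can.

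\section{Conclusions}

This paper has shown that Euler-Lagrange networks whose bounded actuators dominate gravity need no network-wide energy budget to preserve their links. One braking condition per link suffices, with only position measurements, only bounds on the dynamics, and bounded delays. In dimension at least two, and apart from equality, that condition cannot be weakened without further information on the model. When an analytic parameterization and delay-free message relaying are available, distributed adaptive output feedback recovers every compact part of the centralized feasible set. Fast tuning under measurement noise, directed graphs, and closed-form feasible sets beyond point masses on a line remain to be investigated.

\end{document}
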